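\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\TT}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\diff}{\mathrm d}
\newcommand{\ep}{\mathrm e}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bfeta}{\boldsymbol\eta}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Linear Broker-Trader Equilibria with Learning from Order Flow: Existence and Breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
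We study a game between an informed trader and $n$ identical brokers. Each broker sees the orders she receives without noise, infers the trader's signal from them, and trades in a lit exchange with transient price impact. The trader anticipates this inference. There is one asset, one source of news, and an exponentially distributed horizon. Signal and impact have completely monotone decay, and inventories start at zero and are valued at the unimpacted price. We consider Nash equilibria in which all brokers apply the same time-invariant linear rule to their order flow, while deviations are unrestricted. Every such equilibrium reveals the signal to each broker in real time and leaves the trader a positive profit. With one broker, such an equilibrium exists for all parameter values. With several brokers, existence depends on an explicit average of the share of the signal that their trades put into the price. For an exponentially decaying signal, such an equilibrium exists if and only if this share is below one half. For the impact kernel $t^{-\beta}$, one exists for every $n$ if $\beta\le1/2$. If $1/2<\beta<1$ and impact is strong enough, none exists even for $n=2$. Finally, for weak impact we prove uniqueness in this class and show that learning doubles the first-order effect of impact on the trader's revenue from the signal.
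\end{abstract}

\section{Introduction}

This article concerns an informed trader (he) who trades over the counter with one or more brokers (she). The brokers hedge and speculate in a lit exchange, where their trades move the price at which the trader deals. A broker is the counterparty to every order she receives, so she can try to read the trader's signal from those orders. The trader knows this, and may slow down, add noise, or mislead her. We ask whether this game has an equilibrium with informed trading, and whether the trader can keep his signal private.

Our starting point is the model of Wu and Jaimungal \cite{WJ}. There the broker's filtration is generated by prices alone, so she uses neither her client's orders nor her own inventory. They prove that a unique Nash equilibrium exists for short horizons and exponential impact decay. In the earlier model of Cartea, Jaimungal and S\'anchez-Betancourt \cite{CJS}, the broker is given the signal. In both papers, what the broker knows is independent of what the trader does. We keep the trading mechanism of \cite{WJ} and let each broker observe her order flow. The problem becomes a signalling game in which there is no noise to hide behind. We also allow several brokers and general impact kernels. On the other hand, we treat a single asset with zero initial inventories, take the horizon to be exponentially distributed, and value terminal inventory at the unimpacted price. Proposition~\ref{prp:mark} treats the valuation used in \cite{WJ} for one broker.

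We assume that one martingale drives the signal, that the signal and the impact have completely monotone decay, and that the impact kernel has at most an integrable power singularity. A \emph{linear equilibrium} is a Nash equilibrium in which the brokers apply a common, bounded, time-invariant linear filter to their flows. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item \emph{The trader does not hide.} In every linear equilibrium he uses no randomization, each broker recovers the signal in real time, and his profit is positive (Theorem~\ref{thm:char}).
\item \emph{Existence is decided by a threshold of one half.} We define an explicit share $\rho_n$ for each decay rate of the signal. A linear equilibrium exists if all these shares are below $1/2$, and does not exist if none is. For a signal with one decay rate the criterion is exact. It does not involve the trader's costs or penalties (Theorem~\ref{thm:main}).
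\item \emph{One broker never causes a breakdown, but two can.} For $n=1$ a linear equilibrium exists for all parameter values, including any expected horizon and any strength of impact. For the kernel $t^{-\beta}$ the same holds for every $n$ if $\beta\le1/2$. If $1/2<\beta<1$ and $n\ge2$, there is no linear equilibrium once impact is strong enough (Theorem~\ref{thm:dich}).
\item \emph{Learning a signal differs from being given it.} For weak impact the linear equilibrium is unique. The first-order effect of impact on the trader's revenue from the signal is twice that in the full information game (Theorem~\ref{thm:pert}).
\end{enumerate}
The non-existence statements concern linear equilibria only. They do not exclude nonlinear or asymmetric arrangements, such as exclusive dealing.

We use convex analysis to reduce the game to a nonlinear and nonlocal boundary problem for one zero-free analytic function on the unit disc. Two difficulties remain: approximate solutions might blow up, or they might collapse to no trade. An orthogonality relation, obtained after dividing by the transfer function of the impact, excludes blow-up. A comparison argument excludes collapse below the threshold. The same orthogonality relation then gives non-existence above it.

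In the model of Kyle \cite{Kyle}, an insider hides among noise traders. When his orders are disclosed \cite{HHL} or observed precisely enough by back-runners \cite{YZ}, he randomizes. Deng, He, Luo and Nie \cite{DHLN} recently constructed an equilibrium in a continuous-time Kyle model with quadratic costs and a back-runner whose observation of the orders is sufficiently noisy. We treat exact observation, with prices set by a propagator instead of a competitive market maker. Breakdown of trade under adverse selection is known in static models \cite{Glosten,BS}. The number of brokers matters for existence in the dual trading model of \cite{CSar}, and Baldauf and Mollner \cite{BM} show that leakage can make a client contact fewer dealers. We are not aware of an earlier result that links such a breakdown to the decay of impact. Power-law decay is documented in \cite{BGPW}.

Closer to our setting, brokers extract a signal from client flow in \cite{CS} and, with several brokers, in \cite{DL}. In those papers the trader does not optimize over what the broker infers. Aqsha, Drissi and S\'anchez-Betancourt \cite{ADS} let both sides filter, each under an assumed parametric model of the other. They find that flow is far more informative than prices, and remark that traders need to conceal their information or spread their orders across brokers. Results (i) and (iii) show the limits of both remedies within our class of equilibria. Leakage in the opposite direction, from a liquidity provider who acts as a Stackelberg leader, is studied in \cite{BCY,CMS}.

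Frequency-domain methods for equilibria with private information are used in \cite{BST,KWW}. Lemma~\ref{lem:RH} is a version of the classical solution of the nonlinear Riemann--Hilbert problem \cite{Shn,HM}, and we include a proof. The comparison argument follows Krasnosel'skii's method for concave operators \cite{Kras}.

Section~\ref{sec:set} describes the model. Section~\ref{sec:br} computes the best responses. Section~\ref{sec:ne} proves the results on revelation, existence and breakdown, and Section~\ref{sec:pert} treats weak impact.

\section{The Broker-Trader Setting with Observed Flow}\label{sec:set}

We work on a probability space with a filtration $\FF=(\mathcal F_t)_{t\ge0}$ that satisfies the usual conditions. It is the trader's information, and it may carry randomization devices. The horizon $T$ is exponential with rate $\lambda>0$ and independent of $\mathcal F_\infty$. For a subfiltration $\GG$, let $\HH^2_\GG$ be the Hilbert space of real $\GG$-progressive processes with finite norm for
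\[
\ip{\zeta,\zeta'}_\HH=\EE\int_0^T\zeta_t\zeta'_t\,\diff t=\EE\int_0^\infty\ep^{-\lambda t}\zeta_t\zeta'_t\,\diff t .
\]
The trader buys from broker $i\in\{1,\dots,n\}$ at rate $\eta^i\in\HH^2_\FF$, and she buys in the lit exchange at rate $\nu^i\in\HH^2_\FF$. We write $\bfeta=(\eta^i)_i$, $\eta=\sum_i\eta^i$ and $\nu=\sum_i\nu^i$.

\medskip\noindent\textbf{Unimpacted price and signal:} The unimpacted price satisfies $\diff z_t=\alpha_t\diff t+\sigma_t\diff W_t$, where $W$ is an $\FF$-Brownian motion and $\sigma$ is bounded and progressive. The signal is
\begin{equation}\label{eq:signal}
\alpha_t=\int_{[0,t]}A(t-u)\,\diff N_u,\qquad A(t)=\int\ep^{-\kappa t}\,\pi(\diff\kappa).
\end{equation}
Here $\pi$ is a nonzero finite positive measure with compact support in $[0,\infty)$. The \emph{news} $N$ is a c\`adl\`ag $\FF$-martingale in $\HH^2_\FF$, with $N_{0-}=0$ and normalized by $\|N\|_\HH=1$. A point mass $\pi$ and Brownian news give an Ornstein--Uhlenbeck signal. Jumps and long memory are also allowed.

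\medskip\noindent\textbf{Transient price impact:} The midprice is $S=z+Y$, where
\begin{equation}\label{eq:kernel}
Y_t=\int_0^tG(t-u)\,\nu_u\,\diff u,\qquad G(t)=\int\ep^{-pt}\,\gamma(\diff p).
\end{equation}
Here $\gamma$ is a nonzero positive measure on $[0,\infty)$ with $\int(1+p)^{-\beta_0}\gamma(\diff p)<\infty$ for some $\beta_0\in(0,1)$. This covers permanent impact, exponential decay, and $t^{-\beta}$ for $0<\beta<1$.

\medskip\noindent\textbf{Inventories and cash:} All inventories and cash accounts start at zero. For constants $a,b>0$,
\begin{align*}
\diff Q^I_t&=\eta_t\,\diff t,&\diff X^I_t&=-\textstyle\sum_i(S_t+b\eta^i_t)\,\eta^i_t\,\diff t,\\
\diff Q^i_t&=(\nu^i_t-\eta^i_t)\,\diff t,&\diff X^i_t&=\big((S_t+b\eta^i_t)\,\eta^i_t-(S_t+a\nu^i_t)\,\nu^i_t\big)\,\diff t .
\end{align*}

\noindent\textbf{Performance criteria:} For constants $\psi,\phi,r^I,r^B\ge0$, the trader and broker $i$ maximize
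\begin{align*}
J^I&=\EE\Big[X^I_T+z_TQ^I_T-\psi(Q^I_T)^2-r^I\int_0^T(Q^I_t)^2\diff t\Big],\\
J^i&=\EE\Big[X^i_T+z_TQ^i_T-\phi(Q^i_T)^2-r^B\int_0^T(Q^i_t)^2\diff t\Big].
\end{align*}
We set $R^I=r^I+\lambda\psi$ and $R^B=r^B+\lambda\phi$.

\medskip\noindent\textbf{Linear rules:} The Laplace transform identifies $L^2(\ep^{-\lambda t}\diff t)$ with the Hardy space of the half-plane $\Re s>\lambda/2$. We map this half-plane onto the unit disc by
\[
\theta=1-\lambda/s,\qquad s=\lambda/(1-\theta),
\]
and regard $s$ as a function of $\theta$. Integrals $\int_\TT$ over the unit circle use normalized arc length, which is proportional to $\diff\omega/|s|^2$ at $s=\lambda/2+\mathrm i\omega$.

All our spaces $C(\TT)$, $L^p$ and $H^p$ consist of functions with \emph{real Fourier coefficients}. Thus functions in the Hardy space $H^p$ are real on $(-1,1)$, and $\ip{u,v}=\int_\TT u\bar v$ is real. We write $[\cdot]_+$ for the orthogonal projection of $L^2$ onto $H^2$, and $[u]_-=u-[u]_+$.

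A function $k\in H^\infty$ acts on each path of a process $\zeta$ by multiplying its Laplace transform. We call $k$ a \emph{filter} and denote the result by $k\zeta$. Filters are the bounded, causal, time-invariant linear operators on $L^2(\ep^{-\lambda t}\diff t)$. For example,
\[
Q^I=s^{-1}\eta,\qquad Y=g\nu\ \text{ with }\ g=\int\frac{\gamma(\diff p)}{s+p},\qquad \alpha=\Big(\int\frac{s}{s+\kappa}\,\pi(\diff\kappa)\Big)N .
\]
The next lemma separates the part of a strategy that is linear in the news from the rest.

\begin{lem}\label{lem:wold}
Filters map each space $\HH^2_\GG$ into itself. The map $x\mapsto xN$ extends to an isometry from $H^2$ onto a closed subspace $\cM$ of $\HH^2_\FF$. Every filter $k$ satisfies $k(xN)=(kx)N$ and leaves $\cM^\perp$ invariant.
\end{lem}
\begin{proof}
The filter $\theta$ is the operator $(U\zeta)_t=\zeta_t-\lambda\int_0^t\zeta_u\diff u$. It preserves $\HH^2_\GG$, and it is an isometry by Plancherel's theorem. The Fej\'er means of $k$ converge boundedly a.e., so $k$ is a strong limit of polynomials in $U$. It therefore preserves every closed $U$-invariant subspace.

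For $\zeta\in\HH^2_\FF$, Fubini's theorem and the martingale property give
\[
\Big\langle N,\lambda\int_0^\cdot\zeta_u\diff u\Big\rangle_\HH=\int_0^\infty\!\!\int_u^\infty\lambda\ep^{-\lambda t}\,\EE[\zeta_uN_t]\,\diff t\,\diff u=\ip{N,\zeta}_\HH .
\]
Thus $N\perp U\zeta$. Hence $(U^jN)_{j\ge0}$ is orthonormal, which gives the isometry. The identity $k(xN)=(kx)N$ follows by continuity. If $\zeta\perp\cM$, then $U\zeta\perp N$, and $\ip{U\zeta,U^jN}_\HH=\ip{\zeta,U^{j-1}N}_\HH=0$ for $j\ge1$.
\end{proof}

Let $\varpi$ be the image of the measure $\lambda(\lambda+\kappa)^{-2}\pi(\diff\kappa)$ under $\kappa\mapsto r=\kappa/(\lambda+\kappa)$. Its support $\Sigma$ is a compact subset of $[0,1)$, with one point for each decay rate of the signal. Put
\[
\mu(\theta)=\int_\Sigma\frac{\varpi(\diff r)}{1-r\theta}.
\]

\begin{lem}\label{lem:run}
The criteria are finite, and
\begin{align*}
J^I&=\ip{\alpha,Q^I}_\HH-\ip{g\nu,\eta}_\HH-b\textstyle\sum_i\|\eta^i\|_\HH^2-R^I\|Q^I\|_\HH^2,\\
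J^i&=\ip{\alpha,Q^i}_\HH-\ip{g\nu,\nu^i-\eta^i}_\HH-a\|\nu^i\|_\HH^2+b\|\eta^i\|_\HH^2-R^B\|Q^i\|_\HH^2 .
\end{align*}
For $x\in H^2$ and $\zeta\in\cM^\perp$, we have $\ip{\alpha,s^{-1}(xN+\zeta)}_\HH=\int_\Sigma x\,\diff\varpi=\ip{x,\mu}$.
\end{lem}
\begin{proof}
Apply the product rule to $zQ$, for $Q=Q^I$ or $Q^i$. The integral $\int_0^TQ\sigma\,\diff W$ has mean zero because $Q\in\HH^2_\FF$ and $T$ is independent. Also $\EE[Q_T^2]=\lambda\|Q\|_\HH^2$. This gives both formulae. For the last claim, use Lemma~\ref{lem:wold}, the identity $s/(s+\kappa)=\frac{\lambda}{\lambda+\kappa}(1-r\theta)^{-1}$, and Cauchy's formula $\ip{v,(1-r\theta)^{-1}}=v(r)$, noting that $s(r)=\lambda+\kappa$.
\end{proof}

Given $\bfeta$, broker $i$ has the filtration $\GG^i$ generated by $z$ and $\int_0^\cdot\eta^i_u\diff u$, with the usual augmentation. Her information thus depends on the trader's strategy.

\begin{dfn}\label{dfn:eq}
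A \emph{linear equilibrium} is a pair $(K,\bfeta)\in H^\infty\times(\HH^2_\FF)^n$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\bfeta$ maximizes $J^I$ over all $\tilde\bfeta\in(\HH^2_\FF)^n$, when the brokers respond with $\nu^i=K\tilde\eta^i$;
\item for each $i$, the process $K\eta^i$ maximizes $J^i$ over all $\nu^i\in\HH^2_{\GG^i}$, given $\bfeta$ and $\nu^j=K\eta^j$ for $j\ne i$.
\end{enumerate}
\end{dfn}

\section{Convex Analysis of the Best Responses}\label{sec:br}

In this section we solve the two optimization problems in Definition~\ref{dfn:eq}. Let $P_r=(1-r^2)/|1-r\theta|^2$ be the Poisson kernel. It is bounded above and below on $\TT$, uniformly in $r\in\Sigma$. We use the following classical facts; see \cite{Duren,Garnett}.
\begin{enumerate}[label=(H\arabic*)]
\item If $0\le w\in L^\infty$ and $\log w\in L^1$, there is an outer $M\in H^\infty$ with $|M|^2=w$ on $\TT$ and $M(r)=\exp(\frac12\int_\TT P_r\log w)$. The space $MH^2$ is dense in $H^2$.
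\item A nonzero $H^1$ function is nonzero a.e.\ on $\TT$, and it is outer if its real part is nonnegative. If a product of Hardy functions is outer, so is each factor. If $u$ is outer, $v\in H^\infty$ and $v/u\in L^p$, then $v/u\in H^p$.
\item The projections $[\cdot]_\pm$ are bounded on each H\"older space of exponent in $(0,1)$.
\item A measure on $\TT$ that annihilates $\theta^j$ for all $j\ge1$ has a density in $H^1$.
\end{enumerate}

\begin{lem}\label{lem:mix}
Let $\varsigma$ be a nonzero finite positive measure on $\Sigma$, and let $u=\int(1-r\theta)^{-1}\varsigma(\diff r)$. Then $u$ and $1/u$ are in $H^\infty$, and $|u|^2=\int u(r)P_r\,\varsigma(\diff r)$ on $\TT$.
\end{lem}
\begin{proof}
The function $u$ is analytic near the closed disc, where $\Re u\ge\varsigma(\Sigma)/2$. For $j\ge0$ we have $\int_\TT\theta^j|u|^2=\ip{\theta^ju,u}=\int r^ju(r)\,\varsigma(\diff r)$. So the two real functions in the claim have the same Fourier coefficients.
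\end{proof}

We begin with the trader. For a continuous function $x$ on $\Sigma$ and a rule $K$, define on $\TT$
\[
V[x]=\int_\Sigma x(r)P_r\,\varpi(\diff r),\qquad c=\frac bn+\frac{R^I}{|s|^2},\qquad\Lambda=2c+2\Re(gK).
\]
The function $\Lambda/2$ is his cost of trading at each frequency, including the brokers' reaction. It need not be positive for a general $K$.

\begin{prp}\label{prp:trader}
The trader has a best response to $K\in H^\infty$ if and only if there is $x\in H^2$ with
\begin{equation}\label{eq:trader}
1/x\in H^\infty,\qquad x(0)>0,\qquad\Lambda|x|^2=V[x]\quad\text{a.e. on }\TT .
\end{equation}
In that case the unique best response is $\eta^i=xN/n$, and its value is $\frac12\int x\,\diff\varpi>0$.
\end{prp}
\begin{proof}
Write $\eta=xN+\zeta$ with $\zeta\in\cM^\perp$, and let $\hat\zeta$ be the Laplace transform of $\zeta$. Lemmas~\ref{lem:wold} and~\ref{lem:run} and Plancherel's theorem give
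\begin{equation}\label{eq:JI}
J^I=\int x\,\diff\varpi-\frac12\int_\TT\Lambda|x|^2-\frac1{2\lambda}\,\EE\int_\TT\Lambda\,|s\hat\zeta|^2-b\sum_i\|\eta^i-\eta/n\|_\HH^2 .
\end{equation}

Suppose a best response exists. Let $x_j$ be the outer function from (H1) with $|x_j|^2=1/(\Lambda^++1/j)$. Then $\int_\TT\Lambda|x_j|^2\le1$, so $\int x_j\diff\varpi$ is bounded in $j$. By the formula for $x_j(r)$, this forces $\log\Lambda^+\in L^1$. Hence $\Lambda>0$ a.e., and $\Lambda=|M|^2$ with $M$ as in (H1). By \eqref{eq:JI}, a best response has $\zeta=0$ and $\eta^i=\eta/n$.

Set $u=\int(1-r\theta)^{-1}M(r)^{-1}\varpi(\diff r)$. The first two terms of \eqref{eq:JI} equal
\[
\ip{Mx,u}-\tfrac12\|Mx\|_2^2=\tfrac12\|u\|_2^2-\tfrac12\|Mx-u\|_2^2 .
\]
Since $MH^2$ is dense, the maximizer satisfies $Mx=u$. Lemma~\ref{lem:mix} now gives $1/x=M/u\in H^\infty$, $x(0)>0$ and $\Lambda|x|^2=|u|^2=V[x]$.

Conversely, assume \eqref{eq:trader}. Then $x$ has no zeros in the disc, so $x>0$ on $(-1,1)$. Hence $\Lambda>0$ a.e., and \eqref{eq:JI} is strictly concave. For $v\in H^2$,
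\[
\ip{v,\Lambda x}=\int_\TT\frac vx\,V[x]=\int v\,\diff\varpi .
\]
This is the first-order condition for a maximum. Taking $v=x$ gives the value.
\end{proof}

For the brokers, define on $\TT$
\begin{equation}\label{eq:D}
e=\bar g+2R^B/|s|^2,\qquad D=2a+ng+e .
\end{equation}
Since $\Re g>0$ on the closed disc except at $\theta=1$, where $g=0$, we have $\Re D\ge2a$. Using the principal logarithm, we factor $D=D_+\overline{D_-}$ with $D_+=\exp[\log D]_+$ and $\overline{D_-}=\exp[\log D]_-$. We then set
\begin{equation}\label{eq:chi}
\chi=\frac g{D_+},\qquad\xi=n\int_\Sigma\frac{\varpi(\diff r)}{D_-(r)(1-r\theta)},\qquad\cH x=\big[\,ex/\overline{D_-}\,\big]_- .
\end{equation}

\begin{lem}\label{lem:reg}
\begin{enumerate}[label=(\alph*)]
\item The functions $g$, $\chi$, $D_\pm$ and $1/D_\pm$ are outer, H\"older continuous on $\TT$, and positive on $(-1,1)$. Moreover $|e|\le C|g|$, with $C$ independent of $n$.
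\item $\cH$ maps $H^p$ boundedly into $L^q$ if $2\le p\le q\le\infty$ and $1/p-1/q<1-\beta_0$. It maps $H^\infty$ into $C(\TT)$, and it takes weak$^*$ convergent sequences to uniformly convergent ones.
\item The function $\tilde c=c+\Re(ge/D)$ is continuous, and $\tilde c\ge b/n$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) As a function of $\theta$, $1/(s+p)$ is bounded by $1/(\lambda/2+p)$ and is Lipschitz with constant $1/\lambda$. Its H\"older seminorm of exponent $1-\beta_0$ is therefore $O((1+p)^{-\beta_0})$. So $g$ is H\"older of that exponent, and it is outer by (H2). The claims for $D_\pm$ and $\chi$ follow from (H3). Finally, $\Re(sg)\ge\int\lambda(\lambda+2p)^{-1}\gamma(\diff p)>0$ and $|s|\ge\lambda/2$, so $|s|^{-2}\le C|g|$.

(b) Put $E=e/\overline{D_-}$. For $x\in H^2$ we have $\cH x=E[x]_+-[Ex]_+$, so Cauchy's formula gives
\[
(\cH x)(\theta)=\int_{\theta'\in\TT}\frac{E(\theta)-E(\theta')}{1-\theta\overline{\theta'}}\,x(\theta').
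\]
The kernel is continuous off the diagonal and is $O(|\theta-\theta'|^{-\beta_0})$. Young's inequality gives the first claim. The kernel depends continuously on $\theta$ as an integrable function of $\theta'$, which gives the others.

(c) We have $\Re(ge\bar D)=2a\Re(ge)+n|g|^2\Re e+|e|^2\Re g$. Each term is nonnegative, because $\Re(ge)=|g|^2+2R^B|s|^{-2}\Re g$.
\end{proof}

\begin{prp}\label{prp:broker}
Let $\eta^j=xN/n$ and $\nu^j=yN/n$ for all $j$, where $x,y\in H^2$ and $1/x\in H^\infty$. Then $N\in\HH^2_{\GG^i}$. The process $\nu^i$ maximizes $J^i$ over $\HH^2_{\GG^i}$ if and only if $[Dy-ex]_+=n\mu$, which is equivalent to
\begin{equation}\label{eq:y}
y=\frac{\xi+[ex/\overline{D_-}]_+}{D_+}=\frac eD\,x+\frac{\xi-\cH x}{D_+}.
\end{equation}
In that case $\nu^i$ is also optimal in the larger space $\HH^2_\FF$.
\end{prp}
\begin{proof}
By Lemma~\ref{lem:wold}, $N=(n/x)\eta^i\in\HH^2_{\GG^i}$, and hence $\cM\subset\HH^2_{\GG^i}$. As $\Re g\ge0$, the criterion $J^i$ is strictly concave in $\nu^i$. By Lemma~\ref{lem:run}, its G\^ateaux derivative in the direction $vN+\zeta$, with $\zeta\in\cM^\perp$, is
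\[
\Big\langle v,\ \mu-gy-\frac{e(y-x)}n-\frac{2ay}n\Big\rangle=\frac1n\ip{v,\,n\mu+ex-Dy}.
\]
It vanishes on $\HH^2_{\GG^i}$ exactly when $[Dy-ex]_+=n\mu$, and then it vanishes on $\HH^2_\FF$. Multiplication by $\overline{D_-}$ is a bijection of $(H^2)^\perp$. The condition is therefore equivalent to $D_+y=[(n\mu+ex)/\overline{D_-}]_+$. Finally $[n\mu/\overline{D_-}]_+=\xi$, as one sees by pairing with $v\in H^2$.
\end{proof}

The last assertion shows that an equilibrium survives if the brokers are given any further information contained in $\FF$.

\section{Nash Equilibria}\label{sec:ne}

We first combine the best responses into one equation, and then determine when it can be solved. Write
\[
B[x]=\chi\,(\xi-\cH x),\qquad F=B[0]=\chi\xi .
\]

\begin{thm}\label{thm:char}
A pair $(K,\bfeta)$ is a linear equilibrium if and only if $\eta^i=xN/n$ and $K=y/x$, where $y$ is given by \eqref{eq:y} and
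\begin{equation}\label{eq:main}
x,\ 1/x\in H^\infty,\qquad x(0)>0,\qquad\tilde c\,|x|^2+\Re\big(\bar x\,B[x]\big)=\tfrac12V[x]\quad\text{a.e. on }\TT .
\end{equation}
In every linear equilibrium, $N$ and $\alpha$ belong to $\HH^2_{\GG^i}$ for each $i$, and $J^I=\frac12\EE\int_0^T\alpha_tQ^I_t\,\diff t>0$.
\end{thm}
\begin{proof}
In an equilibrium, Propositions~\ref{prp:trader} and~\ref{prp:broker} give \eqref{eq:trader} and \eqref{eq:y} with $y=Kx$. Then
\[
\tfrac12\Lambda|x|^2=c|x|^2+\Re(\bar xgy)=\tilde c|x|^2+\Re(\bar xB[x]),
\]
which gives the equation in \eqref{eq:main}. That equation implies $|x|\le C(1+|\cH x|)$. Starting from $x\in H^2$, finitely many applications of Lemma~\ref{lem:reg}(b) give $x\in H^\infty$.

Conversely, if \eqref{eq:main} holds, then $y\in H^\infty$ by \eqref{eq:y}. So $K\in H^\infty$, and the same two propositions show that $(K,\bfeta)$ is an equilibrium. They also give the last sentence.
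\end{proof}

The rule $K=y/x$ has a simple reading. From whatever flow she receives, a broker decodes a path of news using $n/x$. She then trades as she would in equilibrium if that were the true news.

To solve \eqref{eq:main}, we first freeze its two nonlocal terms. For $f,w\in C(\TT)$ with $w>0$, let
\[
\mathcal C(f,w)=\{x\in H^\infty:\ \tilde c|x|^2+\Re(\bar xf)\le w\ \text{ a.e. on }\TT\}.
\]

\begin{lem}\label{lem:RH}
There is a unique $X=X(f,w)\in\mathcal C(f,w)$ such that $X\ge x$ on $(-1,1)$ for every $x\in\mathcal C(f,w)$. It satisfies
\[
1/X\in H^\infty,\qquad X>0\text{ on }(-1,1),\qquad\tilde c|X|^2+\Re(\bar Xf)=w\ \text{ a.e.}
\]
Moreover $\|X\|_\infty\le C(\|f\|_\infty+\|w\|_\infty^{1/2})$. If $(f_j,w_j)\to(f,w)$ uniformly, then $X(f_j,w_j)\to X(f,w)$ weak$^*$.
\end{lem}
\begin{proof}
The constraint says that $x(\theta)$ lies in a closed disc $\Delta_\theta$ that varies continuously with $\theta$. These discs obey the stated bound, and they all contain $\{|u|\le\delta\}$ for some $\delta>0$. Let $m$ be the supremum of $x(0)$ over the continuous elements of $\mathcal C(f,w)$. A maximizing sequence has a weak$^*$ limit point $X\in\mathcal C(f,w)$, and $X(0)=m$.

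Let $\mathsf p$ be the Minkowski functional of $\{u\in C(\TT):u(\theta)\in\Delta_\theta\text{ for all }\theta\}$. On $H^\infty\cap C(\TT)$ we have $x(0)\le m\,\mathsf p(x)$. Extend the functional $x\mapsto x(0)$ to $C(\TT)$ with the same bound, by the Hahn--Banach theorem. By (H4) the extension is $u\mapsto\int_\TT\varphi u$, where $\varphi\in H^1$ and $\varphi(0)=1$. Take for $u$ the centre of $\Delta_\theta$ plus its radius times a Fej\'er mean of $\bar\varphi/|\varphi|$. In the limit we obtain
\[
\int_\TT\max_{u\in\Delta_\theta}\Re(\varphi u)\le m=\int_\TT\Re(\varphi X).
\]
So, for a.e.\ $\theta$, the point $X(\theta)$ maximizes $\Re(\varphi(\theta)u)$ over $\Delta_\theta$.

Since $\varphi\ne0$ a.e., $X(\theta)$ lies on the boundary of $\Delta_\theta$. This gives the equation and $|X|\ge\delta$. Also $\Re(\varphi X)\ge\delta|\varphi|$. By (H2), $\varphi$ and $X$ are outer, and $1/X\in H^\infty$. Both are positive at $0$, and hence on $(-1,1)$. For $x\in\mathcal C(f,w)$, the $H^1$ function $\varphi(X-x)$ has nonnegative real part on $\TT$, and so in the disc. Thus $X\ge x$ on $(-1,1)$, and this property determines $X$.

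For continuity, write $X_j=X(f_j,w_j)$ and fix $t\in(0,1)$. Multiplying a feasible function by $t$ leaves a slack of at least $(1-t)$ times the right side of its constraint. So for large $j$ we have $tX\in\mathcal C(f_j,w_j)$ and $tX_j\in\mathcal C(f,w)$. This gives $tX\le X_j\le X/t$ on $(-1,1)$. The bounded sequence $X_j$ therefore has $X$ as its only weak$^*$ limit point.
\end{proof}

The next proposition is the main step. Equation \eqref{eq:main} is also satisfied on $\TT$ by $x=0$, and the hypothesis is what keeps us away from that solution.

\begin{prp}\label{prp:exist}
Suppose there are $d\in H^\infty$ and $\delta>0$ such that $d>0$ on $\Sigma$ and
\begin{equation}\label{eq:sub}
\Re(\bar dF)\le\tfrac12V[d]-\delta\quad\text{a.e. on }\TT .
\end{equation}
Then \eqref{eq:main} has a solution.
\end{prp}
\begin{proof}
\textbf{An upper bound.} We claim that all solutions $x\in H^\infty$ of
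\begin{equation}\label{eq:homot}
\tilde c|x|^2+t\Re(\bar xB[x])=\tfrac t2V[x]+\tau,\qquad t,\tau\in[0,1],
\end{equation}
are bounded by one constant. Otherwise there are solutions $x_j$, with parameters $t_j\to t$, such that $\|x_j\|_\infty\to\infty$ and $v_j=x_j/\|x_j\|_\infty$ converges weak$^*$ to some $v$. Divide \eqref{eq:homot} by $\|x_j\|_\infty^2$. Since $\cH v_j\to\cH v$ uniformly,
\begin{equation}\label{eq:lim}
\tilde c|v_j|^2-t\Re(\bar v_j\,\chi\,\cH v)\longrightarrow0\quad\text{in }L^\infty .
\end{equation}
As $\|v_j\|_\infty=1$, this shows $v\ne0$. Integrating \eqref{eq:lim} over measurable sets and using weak lower semicontinuity, we get
\[
\tilde c|v|^2\le t\Re(\bar v\,\chi\,\cH v)\quad\text{a.e.}
\]
In particular $|v|\le C|\chi|$, so $v/\chi\in H^\infty$ by (H2). Now divide by $|\chi|^2$ and integrate. Because $\cH v$ is orthogonal to $H^2$,
\[
\int_\TT\tilde c\,|v/\chi|^2\le t\,\ip{v/\chi,\cH v}=0 .
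\]
This contradicts $v\neq0$ and proves the claim.

\smallskip\noindent\textbf{Approximate solutions.} Fix $\tau\in(0,1]$. On the Banach space of pairs $(f,w)\in C(\TT)^2$ with $w$ real, define
\[
\mathcal T(f,w)=\big(B[x],\tfrac12V[x]\big),\qquad\text{where }x=X(f,w^++\tau).
\]
Both $B$ and $V$ take weak$^*$ convergent sequences to uniformly convergent ones. By Lemma~\ref{lem:RH}, $\mathcal T$ is therefore continuous and compact. If $(f,w)=t\,\mathcal T(f,w)$ with $t\in[0,1]$, then $w\ge0$ and $x$ solves \eqref{eq:homot}. So the set of all such pairs is bounded. These are the hypotheses of Schaefer's theorem \cite[Theorem 11.3]{GT}, which gives a fixed point of $\mathcal T$. We obtain functions
\begin{equation}\label{eq:xtau}
x_\tau=X\big(B[x_\tau],\ \tfrac12V[x_\tau]+\tau\big),
\end{equation}
bounded uniformly in $\tau$. Along a sequence $\tau\to0$ they converge weak$^*$, and hence locally uniformly in the disc, to some $x$.

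\smallskip\noindent\textbf{No collapse.} Suppose $x=0$. Then $B[x_\tau]\to F$ uniformly, and the positive numbers $\varepsilon_\tau=\min_\Sigma(x_\tau/d)$ tend to $0$. By \eqref{eq:sub} there is $k>1$ with $k\Re(\bar dF)\le\frac12V[d]-\delta/2$. For small $\tau$,
\[
\tilde c\,|k\varepsilon_\tau d|^2+\Re\big(k\varepsilon_\tau\bar d\,B[x_\tau]\big)=\varepsilon_\tau\big(k\Re(\bar dF)+o(1)\big)\le\tfrac12\varepsilon_\tau V[d]\le\tfrac12V[x_\tau].
\]
So $k\varepsilon_\tau d$ is feasible for the problem in \eqref{eq:xtau}. Lemma~\ref{lem:RH} gives $x_\tau\ge k\varepsilon_\tau d$ on $\Sigma$, which contradicts the definition of $\varepsilon_\tau$.

Hence $x\ne0$. By Hurwitz's theorem $x$ has no zeros in the disc, so $x>0$ on $(-1,1)$ and $V[x]>0$. The continuity in Lemma~\ref{lem:RH} gives $x=X(B[x],\frac12V[x])$, which implies \eqref{eq:main}.
\end{proof}

We can now state the criterion. If the brokers had no client and could foresee the signal, their first-order condition would read $Dy=n\mu$. Their impact would then be $gy=(ng/D)\mu$. So $\Re(ng/D)$ measures the share of the signal that they put into the price at each frequency. For $r\in\Sigma$, define its weighted average
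\begin{equation}\label{eq:rho}
\rho_n(r)=\frac{\int_\TT\Re(ng/D)\,|\chi|^{-2}P_r}{\int_\TT|\chi|^{-2}P_r}\quad\text{if }1/g\in L^2,\qquad\rho_n(r)=0\quad\text{otherwise}.
\end{equation}
In the second case the weight has infinite mass near $\theta=1$, where $ng/D$ vanishes. The share does not depend on $b$, $\psi$, $r^I$, or the law of $N$.

\begin{thm}\label{thm:main}
If $\rho_n<1/2$ on $\Sigma$, a linear equilibrium exists. If $\rho_n\ge1/2$ on $\Sigma$, none exists. In particular, if $A(t)$ is proportional to $\ep^{-\kappa t}$, then a linear equilibrium exists if and only if $\rho_n(\kappa/(\lambda+\kappa))<1/2$.
\end{thm}
\begin{proof}
Put $\ell=n/(\chi D_-)$. On $\TT$ we have $g/D=\chi/\overline{D_-}$, so
\begin{equation}\label{eq:ell}
\overline{(ng/D)}\;|\chi|^{-2}=\ell .
\end{equation}
If $1/g\in L^2$, then $1/\chi$ and $\ell$ lie in $H^2$ by (H2), and the numerator in \eqref{eq:rho} equals $\ell(r)$. In both cases of \eqref{eq:rho}, therefore,
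\begin{equation}\label{eq:equiv}
\rho_n(r)<\tfrac12\quad\Longleftrightarrow\quad\tfrac12\int_\TT|\chi|^{-2}P_r>\ell(r).
\end{equation}

\noindent\textbf{Non-existence.} Suppose $\rho_n\ge1/2$ on $\Sigma$, so that $1/\chi\in H^2$. Let $x$ solve \eqref{eq:main}. Divide the equation by $|\chi|^2$ and integrate. Since $\ip{x/\chi,\cH x}=0$ and $\ip{x/\chi,\xi}=\int x\ell\,\diff\varpi$, we find
\[
\int_\TT\tilde c\,|x/\chi|^2=\int_\Sigma x(r)\Big(\tfrac12\int_\TT|\chi|^{-2}P_r-\ell(r)\Big)\varpi(\diff r).
\]
The left side is positive. By \eqref{eq:equiv}, the right side is not. This is a contradiction.

\smallskip\noindent\textbf{Existence.} Suppose $\rho_n<1/2$ on $\Sigma$. We construct $d$ satisfying \eqref{eq:sub}. The function $w_L=\min(|F|^{-2},L)$ is positive and H\"older continuous, and $|\xi|^2w_L$ increases to $|\chi|^{-2}$ as $L\to\infty$. By \eqref{eq:equiv} and the compactness of $\Sigma$, we can fix $L$ such that
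\begin{equation}\label{eq:L}
\tfrac12\int_\TT|\xi|^2w_LP_r>\ell(r)\quad\text{for all }r\in\Sigma .
\end{equation}
Consider the operator on $C(\Sigma)$ given by
\[
(\mathcal K\varphi)(r)=\tfrac12F(r)\int_\TT P_r\,w_L\,V[\varphi].
\]
It is an integral operator with a continuous, strictly positive kernel with respect to $\varpi$. By the Perron--Jentzsch theorem, such an operator has a strictly positive eigenfunction $\varphi$ with an eigenvalue $\varkappa>0$; see \cite{Kras}. Lemma~\ref{lem:mix} gives $\int F(r)\ell(r)P_r\,\varpi(\diff r)=|\xi|^2$. Hence, by \eqref{eq:L},
\[
\varkappa\int\varphi\ell\,\diff\varpi=\tfrac12\int_\TT|\xi|^2w_LV[\varphi]>\int\varphi\ell\,\diff\varpi ,
\]
and so $\varkappa>1$.

By (H3) there is $u\in H^\infty$ with $\Re u=\frac12w_LV[\varphi]$ on $\TT$. Set $d=Fu$. On $\Sigma$ we have $d=\mathcal K\varphi=\varkappa\varphi>0$. On $\TT$,
\[
\Re(\bar dF)=|F|^2\Re u\le\tfrac12V[\varphi]=\tfrac1{2\varkappa}V[d].
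\]
As $V[d]$ has a positive minimum, \eqref{eq:sub} holds. Proposition~\ref{prp:exist} and Theorem~\ref{thm:char} complete the proof.
\end{proof}

The next theorem evaluates the criterion. It applies to every signal of the form \eqref{eq:signal}. We write $\hat G$ for the Laplace transform of $G$.

\begin{thm}\label{thm:dich}
Fix $a,b,\lambda>0$ and $\psi,\phi,r^I,r^B\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $n=1$, a linear equilibrium exists for every kernel \eqref{eq:kernel}.
\item A linear equilibrium exists for every $n$ if
\begin{equation}\label{eq:div}
\int_{\mathbb R}\frac{\diff\omega}{(1+\omega^2)\,|\hat G(\lambda/2+\mathrm i\omega)|^2}=\infty .
\end{equation}
This holds for all bounded kernels. If the integral is finite, there is no linear equilibrium for any sufficiently large $n$.
\item Let $G(t)=h\,t^{-\beta}$ with $h>0$ and $0<\beta<1$. If $\beta\le1/2$, a linear equilibrium exists for all $n$ and $h$. If $\beta>1/2$, then for each $n\ge2$ there is $h_n<\infty$ such that no linear equilibrium exists for $h\ge h_n$.
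\end{enumerate}
\end{thm}
\begin{proof}
(a) For $n=1$, $D$ is real and $D\ge2a+2\Re g$. So $\Re(g/D)<1/2$ on $\TT$, and $\rho_1<1/2$.

(b) Condition \eqref{eq:div} says that $1/g\notin L^2$, and then $\rho_n=0$. For a bounded kernel it follows from $|g|\le G(0)/|s|$.

Now let $1/g\in L^2$. Write $D=(2a+ng)(1+q_n)$ with $q_n=e/(2a+ng)$. We have $|2a+ng|\ge\max(2a,n|g|)$ and $|e|\le C|g|$. It follows that $|q_n|\le C/n$ and
\[
|q_n(\theta)-q_n(\theta')|\le C\big(|e(\theta)-e(\theta')|+|g(\theta)-g(\theta')|\big),
\]
with $C$ independent of $n$. So $q_n\to0$ in the H\"older norm of exponent $(1-\beta_0)/2$. By (H3), $D_+/(2a+ng)$ and $D_-$ tend to $1$ uniformly on the closed disc. Thus $1/(n\chi)=(1+o(1))(1+2a/(ng))$, and uniformly on $\Sigma$
\[
\rho_n(r)=\frac{\ell(r)}{\int_\TT|\chi|^{-2}P_r}=(1+o(1))\,\frac{1+2a/(ng(r))}{\int_\TT|1+2a/(ng)|^2P_r}\longrightarrow1 .
\]

(c) Here $g=h\,\Gamma(1-\beta)s^{\beta-1}$, so \eqref{eq:div} holds exactly when $\beta\le1/2$. Let $\beta>1/2$, $n\ge2$ and $h\ge1$. Constants below do not depend on $h$. We have $|\arg g|\le\vartheta:=(1-\beta)\pi/2<\pi/4$. Put
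\[
Z=\frac Dg=n-1+\frac{2a+2\Re g+2R^B|s|^{-2}}{g},\qquad Z_1=1+\frac{2a}{ng}.
\]
Both have modulus at least $1$ and argument in $[-\vartheta,\vartheta]$. Also $|Z-nZ_1|=|e/g|\le C$. Hence $|Z|$ and $|Z_1|$ are comparable.

We first show that the weights in \eqref{eq:rho} cannot concentrate as $h\to\infty$. Let $\Psi=Z_1/(\chi D_-)\in H^1$. By \eqref{eq:ell}, $|\Psi|=|\chi|^{-2}|Z_1/Z|$ on $\TT$, which is comparable to $|\chi|^{-2}$. The function
\[
\log\Psi=\log Z_1+\log D_+-\log D_--\log g
\]
lies in $H^2$, and its imaginary part on $\TT$ is $\arg Z_1+\arg Z$. So $|\arg\Psi|\le2\vartheta$ throughout the disc. Choose $q>1$ with $2q\vartheta<\pi/2$. Then $|\Psi|^q\le C\Re(\Psi^q)$. The mean value property and Fatou's lemma give
\[
\int_\TT|\Psi|^q\le C\,\Psi(0)^q\le C\Big(\int_\TT|\Psi|\Big)^q .
\]
The densities $|\chi|^{-2}P_r/\int_\TT|\chi|^{-2}P_r$ are therefore bounded in $L^q$, uniformly in $h\ge1$ and $r\in\Sigma$.

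As $h\to\infty$, the function $ng/D=n/Z$ converges boundedly a.e.\ to $n/(n+\bar g/g)$. This limit does not depend on $h$, and its real part is at least $n/(n+1)$. H\"older's inequality now gives
\[
\liminf_{h\to\infty}\ \min_\Sigma\rho_n\ge\frac n{n+1}>\frac12 .\qedhere
\]
\end{proof}

The fraction $n/(n+1)$ is the Cournot share, and it explains the theorem. A monopolist broker puts less than half of the signal into the price, while competing brokers can put in more. Under \eqref{eq:div}, the price responds so weakly at high frequencies that the trader can still act ahead of them. For $\beta>1/2$ this protection can fail.

We close the section with the convention of \cite{WJ}, where terminal inventory is valued at the impacted price. A broker can then inflate the value of her own position, and \cite{WJ} assumes $\phi\ge G(0)/2$. The condition below holds, for example, if $\phi,\psi\ge G(0)$.

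\begin{prp}\label{prp:mark}
Let $n=1$, $G(0)<\infty$ and $\min(R^I,R^B)\ge\lambda G(0)$. If $z_T$ is replaced by $S_T$ in both criteria, a linear equilibrium still exists, and every linear equilibrium reveals $N$ to the broker.
\end{prp}
\begin{proof}
Each criterion gains the term $\lambda\ip{g\nu,Q}_\HH$, where $Q$ is that agent's inventory. Since $1-\lambda/s=\theta$, this replaces $g$ by $\tilde g=\bar\theta g$ in $\Lambda$, $e$, $D$, $\chi$ and $\tilde c$. We check what Theorem~\ref{thm:char} and Proposition~\ref{prp:exist} require.

On $\TT$ we have $\bar\theta=-s^2/|s|^2$ and $\Re(s^2/(s+p))\le\lambda/2$. So $\Re\tilde g\ge-k$, where $k=\lambda G(0)/(2|s|^2)$. Put $\Phi=R^B/|s|^2\ge2k$. Then $D=2a+2\Phi+2\Re\tilde g\ge2a+\Phi$, so the broker's criterion is strictly concave and $D$ factors as before. Next, $\Re(\tilde ge)\ge-2k\Phi\ge-2kD$, so $\tilde c\ge b$. In the upper bound, $v/\chi=\theta vD_+/g$ still belongs to $H^\infty$.

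It remains to verify \eqref{eq:sub}. Take $d=\xi/D_+$, so that $F=\tilde gd$. As $D$ is real, $D_+=D_+(0)D_-$, and Lemma~\ref{lem:mix} gives $D|d|^2=|\xi|^2/D_+(0)=V[d]$. Hence $\frac12V[d]-\Re(\bar dF)=(a+\Phi)|d|^2$, which has a positive minimum.
\end{proof}

\section{Perturbation Analysis}\label{sec:pert}

We return to the criteria of Section~\ref{sec:set}, fix $n$, and replace $G$ by $hG$ for small $h\ge0$. We compare our game with the \emph{full information game}, in which all agents choose $\FF$-progressive processes and take the others' processes as given, as in \cite{CJS}. We compare the trader's revenue from the signal,
\[
\mathcal R=\EE\int_0^T\alpha_tQ^I_t\,\diff t .
\]
At $h=0$ both games have the solution $\eta=x^0N$, $\nu=y^0N$, where $[2cx^0]_+=\mu$ and $y^0$ is given by \eqref{eq:y} with $g=0$. Put $\mathcal R^0=\ip{x^0,\mu}$ and $\mathcal L=\ip{x^0,gy^0}$.

\begin{thm}\label{thm:pert}
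There is $h_0>0$ such that, for $0<h\le h_0$, there is exactly one linear equilibrium, and the full information game has exactly one Nash equilibrium. Their revenues satisfy
\[
\mathcal R^{\rm flow}=\mathcal R^0-2h\mathcal L+O(h^2),\qquad\mathcal R^{\rm full}=\mathcal R^0-h\mathcal L+O(h^2).
\]
If $R^I=R^B=0$, then $\mathcal L>0$.
\end{thm}
\begin{proof}
Constants below do not depend on $h$. Since $|nhg/D|\le Ch$, Theorem~\ref{thm:main} gives existence for small $h$.

Let $x$ solve \eqref{eq:main}. By the proof of Lemma~\ref{lem:reg}, $\|B[x]\|_\infty\le Ch(1+\|x\|_\infty)$. Also $V[x]\le C\|x\|_\infty$. The equation then gives $\|x\|_\infty\le C$ for small $h$. Let $m=1/\|1/x\|_\infty$. By the maximum principle $x\ge m$ on $\Sigma$, so $V[x]\ge m/C$. Using the equation where $|x|$ is close to $m$ gives $m\le C(m^2+hm)$, and hence $m\ge1/C$ for small $h$. So $x$, $1/x$, $y$, $K$, $\Lambda$ and $1/\Lambda$ are uniformly bounded.

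Let $x,x'$ be solutions for small $h,h'\ge0$. Put $u=\log x-\log x'\in H^2$ and $\delta=\max_\Sigma|u|$. By \eqref{eq:trader},
\[
2\Re u=\log\big(V[x]/V[x']\big)-\log(\Lambda/\Lambda')\quad\text{on }\TT .
\]
The first term on the right is at most $\delta$ in absolute value. Integrating against $P_r$ gives $2\delta\le\delta+C\|\Lambda-\Lambda'\|_2$. Since $\|u\|_2\le\sqrt2\,\|\Re u\|_2$, we conclude that
\begin{equation}\label{eq:stab}
\|x-x'\|_2\le C\|u\|_2\le C\|\Lambda-\Lambda'\|_2 .
\end{equation}
If $h=h'$, then \eqref{eq:y} gives $\|\Lambda-\Lambda'\|_2\le Ch\|K-K'\|_2\le Ch\|x-x'\|_2$. This proves uniqueness for small $h$. If $h'=0$, then \eqref{eq:stab} gives $\|x-x^0\|_2\le Ch$. The equation $[Dy-ex]_+=n\mu$ and $\Re D\ge2a$ then give $\|y-y^0\|_2\le Ch$.

The trader's first-order condition is $[\Lambda x]_+=\mu$. Pairing it with $x^0$ gives
\[
\mathcal R^0=\ip{2cx^0,x}+2h\ip{x^0,\Re(gK)\,x}=\mathcal R^{\rm flow}+2h\ip{x,gy}+O(h^2),
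\]
which is the first expansion.

In the full information game all criteria are concave, so the equilibria are the solutions of a linear system of first-order conditions on $(\HH^2_\FF)^{2n}$. At $h=0$ this system is block triangular with coercive diagonal blocks. For small $h$ it therefore has a unique solution, within $O(h)$ of the solution at $h=0$. By uniqueness and Lemma~\ref{lem:wold}, the solution is symmetric and lies in $\cM^{2n}$. The trader's condition is now $[2cx+hgy]_+=\mu$, and pairing it with $x^0$ gives the second expansion.

Finally, if $R^I=R^B=0$, then $x^0=n\mu/(2b)$ and $y^0=n\mu/(2a)$. So $\mathcal L$ is a positive multiple of $\int_\TT|\mu|^2\Re g>0$.
\end{proof}

The brokers know the same signal in both games. The factor of two arises because, when they learn it from the flow, the trader treats their impact as a consequence of his own orders.

\section{Conclusion}

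We analyzed a broker-trader game in which the brokers learn from the orders they receive and the trader takes this into account. In our single-asset model with an exponential horizon, every linear equilibrium reveals the signal and still rewards the trader. With one broker, such an equilibrium exists without any smallness condition. With several brokers, existence depends on the share of the signal that they put into the price, and for power-law impact the critical decay exponent is $1/2$.

Several questions remain open. We proved uniqueness only for weak impact. Theorem~\ref{thm:main} does not decide existence when the signal has decay rates on both sides of the threshold. We have not studied nonlinear, asymmetric or price-dependent equilibrium rules, which may sustain trade where linear equilibria fail. A deterministic horizon removes the time invariance on which our proofs rely. Finally, with more sources of news than assets, one expects linear order flow to reveal only part of the signal, so that learning from prices and learning from flow would have to be combined.

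\end{document}
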